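# A Necessary and Sufficient Condition for the Failure of High-Dimensional Discriminant Analysis without Normality

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We ask when two $d$-variate populations with different means and variance-covariance matrices become impossible to classify as $d\to\infty$. Ayano and Suzuki found a sufficient condition for normal populations. We allow both populations to be arbitrary invertible affine images of a vector with i.i.d. coordinates, whose density is only assumed to have finite variance. For every such density we give an explicit necessary and sufficient condition for the best misclassification rate to tend to $1/2$. It follows from a formula for the Hellinger distance between the populations that is correct up to constants independent of the dimension. When the Fisher information is finite, we also find the exact order of the advantage over random guessing.

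***key words:*** *discriminant analysis, d-asymptotics, non-normal populations, independent components, Hellinger distance.*

## 1. Introduction

Before collecting expensive high-dimensional data, one would like to know whether any classifier can succeed on them. Criteria for this are usually derived for normal populations, but measurements are often skewed, bounded or heavy-tailed. We give a criterion that covers such data.

Fix a probability density $f$ on $\mathbb R$ with mean $0$ and variance $1$. Let $Z=(Z_1,\dots,Z_d)^T$ have independent coordinates with density $f$. The two populations are the laws of
$$\alpha+\Gamma_1Z\qquad\text{and}\qquad\beta+\Gamma_2Z,$$
where the vectors $\alpha,\beta$ and the invertible matrices $\Gamma_1,\Gamma_2$ may vary freely with $d$. Their variance-covariance matrices are $A=\Gamma_1\Gamma_1^T$ and $B=\Gamma_2\Gamma_2^T$. Models of this type are a standard substitute for normality in high-dimensional inference [4], and normal $f$ gives all pairs of nondegenerate normal populations.

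Denote the two densities by $p$ and $q$. With equal priors, the rule that chooses the second population on $G\subset\mathbb R^d$ has misclassification rate
$$R(G)=\frac12\int_Gp(x)\,dx+\frac12\int_{\mathbb R^d\setminus G}q(x)\,dx.$$
As in [3], we study $R^*=\inf_{\hat G}\mathbf E[R(\hat G)]$, the infimum over all classifiers. It equals the Bayes error. If $R^*\to1/2$, no amount of training data is of use.

For normal populations, Ingster et al. [10] treated equal covariances, and Ayano and Suzuki [3] treated $A\ne B$. Let $\lambda_i$ be the roots of $\det(B-\lambda A)=0$. Let $\tilde\gamma$ be the mean difference in coordinates where $A=I_d$ and $B=\mathrm{diag}(\lambda_i)$. The theorem of [3] gives $R^*\to1/2$ when
$$\lambda_i>1,\qquad\sum_i(\lambda_i-1)\to0,\qquad\sum_i\Big(\frac{\tilde\gamma_i}{\lambda_i-1}\Big)^2\to0,\tag{1}$$
under a further restriction on the spread of the $\lambda_i$. The normal case is now well understood. The total variation distance is known up to constant factors [1], [5], [9], which yields a necessary and sufficient condition of Feldman–Hájek type. Wang et al. [16] study normal models with rare and weak signals.

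Without normality, the closest results concern two product measures, that is, diagonal $\Gamma_1^{-1}\Gamma_2$. Kakutani's product formula [12] settles this case, and Avital et al. [2] estimate the total variation distance between products up to constants. Translates of product measures were analyzed by Shepp [14] and by Chatterji and Mandrekar [7].

For non-diagonal matrices, the identifiability theorem of independent component analysis [8] says when the two populations coincide exactly. Shimomura [15] studied linear transformations of quasi-invariant measures on sequence space. Boedihardjo and Xie [6] separate log-concave populations whose covariances are far apart. To our knowledge, no necessary and sufficient condition was known for general $f$ and general matrices.

We give such a condition, with no smoothness assumption on $f$, no moments beyond the second, and no restriction on the parameters. The difficulty is that two non-normal populations usually cannot be put in product form simultaneously. In particular the answer is no longer a function of $\alpha,\beta,A,B$. The theorem of [3] and the known criterion for normal populations are special cases of our result.

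We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_i$ for the $i$-th row of a matrix $M$. For random vectors $U,V$ with densities $u,v$, put
$$\mathrm{TV}(U,V)=\frac12\int|u-v|,\qquad H(U,V)^2=\int(\sqrt u-\sqrt v)^2.$$
Recall that $H^2/2\le\mathrm{TV}\le H$. The truncation of $x$ to $[-L,L]$ is $\kappa_L(x)=\max\{-L,\min\{x,L\}\}$. The letters $c,C$ denote positive constants that depend **only on $f$** and may change from line to line.

## 2. Main Result

Set
$$M=\Gamma_1^{-1}\Gamma_2,\qquad\gamma=\Gamma_1^{-1}(\beta-\alpha),\qquad X=MZ+\gamma.$$
An affine change of variables turns the populations into the laws of $Z$ and $X$. Hence
$$\tfrac12-R^*=\tfrac12\,\mathrm{TV}(Z,X).\tag{2}$$

The density $f$ enters through the one-dimensional quantities
$$\chi(a,b)=H(Z_1,aZ_1+b)^2,\qquad\omega(t)=\max_{|b|\le t}\chi(1,b),$$
where $\chi(0,b)=2$. We call $f$ *regular* if $\chi(a,b)\le C\{(a-1)^2+b^2\}$ for all $a,b$.

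Finite Fisher information for location and scale implies regularity. Indeed, if $\psi=\sqrt f$ is locally absolutely continuous and $(1+|x|)\psi'\in L^2$, then $\sqrt{\chi(a,b)}\le|b|\,\|\psi'\|_{L^2}+|\log a|\,\|x\psi'+\psi/2\|_{L^2}$ for $a>0$.

Let $\mathcal G$ be the group of

- orthogonal matrices, if $f$ is normal;
- signed permutation matrices, if $f$ is even and not normal;
- permutation matrices, otherwise.

For $\Pi\in\mathcal G$, replacing $M$ by $M\Pi$ does not change the law of $X$. With $t_i(M)=(\sum_{j\ne i}M_{ij}^2)^{1/2}$, define
$$\Delta=\min_{\Pi\in\mathcal G}\sum_{i=1}^d\Big\{\chi\big((M\Pi)_{ii},\gamma_i\big)+\omega\big(t_i(M\Pi)\big)\Big\},$$
$$\delta=\min_{\Pi\in\mathcal G}\big(\|M\Pi-I_d\|_F^2+\|\gamma\|^2\big)^{1/2}.$$

**Theorem.** *Let $f$ be any density with mean $0$ and variance $1$. The inequalities below hold for all $d,\alpha,\beta,\Gamma_1,\Gamma_2$.*

*[I] We have*
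$$c\min\{1,\Delta\}\le H(Z,X)^2\le C\min\{1,\Delta\}.$$
*Consequently*
$$\lim_{d\to\infty}\inf_{\hat G}\mathbf E[R(\hat G)]=\frac12\quad\Longleftrightarrow\quad\lim_{d\to\infty}\Delta=0.$$

*[II] We have $\frac12-R^*\ge c\min\{1,\delta\}$.*

*[III] If $f$ is regular, then also $\frac12-R^*\le C\min\{1,\delta\}$. If $f$ is not regular, there is a sequence of problems with $\delta\to0$ and $R^*\to0$.*

*Proof.* For an invertible affine map $g$ put $\rho(g)=H(Z,gZ)$. The metric $H$ is unchanged when the same invertible map is applied to both arguments. Thus
$$\rho(g^{-1})=\rho(g),\qquad\rho(g_1g_2)\le\rho(g_1)+\rho(g_2).\tag{3}$$
Splitting a one-dimensional shift into equal steps gives $\omega(rt)\le(1+r)^2\omega(t)$ for $r,t\ge0$. Since $\omega(1)>0$, it follows that
$$\omega(t)\ge c\min\{1,t^2\},\qquad\mathbf E\,\omega(|U|)\le4\omega(t)\ \text{ whenever }\mathbf EU^2\le t^2.\tag{4}$$

We use four claims, proved in Appendices A–D. The first concerns a single linear form.

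**Claim 1.** *The variables $(u^TZ)^2$, over all $d$ and all unit vectors $u$, are uniformly integrable. Moreover, for each $\eta>0$ there is $\varepsilon=\varepsilon(f,\eta)>0$ such that, if $\|u\|=1$ and $\mathrm{TV}(u^TZ,v^TZ+b)\le\varepsilon$, then:*

*(a) $\big|\|v\|-1\big|\le\eta$ and $|b|\le\eta$;*

*(b) if $f$ is not normal and $u$ is a coordinate vector, $v^T$ is within distance $\eta$ of a row of a matrix in $\mathcal G$.*

The second bounds the effect of the off-diagonal entries from above.

**Claim 2.** *If $F$ has zero diagonal and $\|F\|_F\le1/8$, then $\rho(I_d+F)^2\le C\sum_i\omega(\|F_i\|)$.*

The last two show that these entries can be detected.

**Claim 3.** $\mathrm{TV}(Z,X)\ge c\min\{1,\delta\}$.

**Claim 4.** *There are $\varepsilon_0,C_0>0$, depending only on $f$, such that $H(Z,X)\le\varepsilon_0$ and $\|M-I_d\|_F\le\varepsilon_0$ together imply $\sum_i\omega(t_i(M))\le C_0$.*

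Abbreviate $H=H(Z,X)$, $t_i=t_i(M)$ and $\chi_i=\chi(M_{ii},\gamma_i)$. Suppose for the moment that
$$|M_{ii}|\ge\tfrac12\ \text{ for all }i,\qquad\sum_it_i^2\le\tfrac1{256}.\tag{5}$$
Write $M=D(I_d+F)$ with $D=\mathrm{diag}(M_{ii})$, and let $g_Dx=Dx+\gamma$. Then $F$ has zero diagonal and $\|F_i\|\le2t_i$. By (3) and Claim 2,
$$|H-\rho(g_D)|\le C\Big(\sum_i\omega(t_i)\Big)^{1/2}.\tag{6}$$
The product formula $\rho(g_D)^2=2-2\prod_i(1-\chi_i/2)$ gives
$$\tfrac12\min\Big\{1,\sum_i\chi_i\Big\}\le\rho(g_D)^2\le\sum_i\chi_i.\tag{7}$$

*Upper bound in [I].* Since $H^2\le2$, we may assume that $\Delta$ is below a small constant. Replace $M$ by the $M\Pi$ attaining $\Delta$. Claim 1(a) in dimension one and (4) then give (5). By (6) and (7), $H^2\le C\Delta$.

*Lower bound in [I].* We may assume that $H$ is below a small constant. Replace $M$ by the $M\Pi$ attaining $\delta$. By Claim 3,
$$\|M-I_d\|_F\le\delta\le C_1H$$
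for some $C_1=C_1(f)\ge1$, so (5) holds. If $H=0$, then $\delta=\Delta=0$.

Otherwise let $k=\lfloor\varepsilon_0^2/(C_1H)^2\rfloor\ge1$. Taking $k$ independent copies gives a problem in dimension $kd$ with matrix $\mathrm{diag}(M,\dots,M)$. Its Hellinger distance is at most $\sqrt k\,H\le\varepsilon_0$. Its matrix is within $\sqrt k\,C_1H\le\varepsilon_0$ of the identity in Frobenius norm. Claim 4 therefore yields
$$\sum_i\omega(t_i)\le C_0/k\le CH^2.$$
Now (6) gives $\rho(g_D)\le CH$. As $H$ is small, (7) gives $\sum_i\chi_i\le CH^2$. Hence $\Delta\le CH^2$. The equivalence in [I] follows from (2) and $H^2/2\le\mathrm{TV}\le H$.

*Parts [II] and [III].* Part [II] follows from Claim 3 and (2). If $f$ is regular, then $\omega(t)\le Ct^2$ and so $\Delta\le C\delta^2$. Thus [I] gives $\frac12-R^*\le H/2\le C\min\{1,\delta\}$.

If $f$ is not regular, choose $(a_n,b_n)$ with $x_n/r_n\to\infty$, where $x_n=\chi(a_n,b_n)$ and $r_n=(a_n-1)^2+b_n^2$. Since $x_n\le2$, we have $r_n\to0$. Take
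$$d=\lceil(x_nr_n)^{-1/2}\rceil,\qquad M=a_nI_d,\qquad\gamma=(b_n,\dots,b_n)^T.$$
Then $\delta^2\le dr_n\to0$ and $dx_n\to\infty$. Hence $2R^*\le\int\sqrt{pq}=(1-x_n/2)^d\to0$. □

**Example 1 (normal populations).** By the polar decomposition,
$$\delta^2=\sum_i(\sqrt{\lambda_i}-1)^2+\|\tilde\gamma\|^2.$$
Parts [II] and [III] recover the known criterion $\delta\to0$. Condition (1) implies it, so the theorem of [3] follows.

**Example 2 (regular non-normal populations).** For logistic, Laplace or finite-variance Student coordinates, $\frac12-R^*$ has exact order $\min\{1,\delta\}$. Take $\gamma=0$ and $M=I_d-2uu^T$ with $u=d^{-1/2}(1,\dots,1)^T$. Then $\alpha=\beta$, $A=B$, and every row of $M-I_d$ tends to zero in norm. Nevertheless $\delta=2$ for $d\ge4$, so $R^*$ stays away from $1/2$.

**Example 3 (uniform coordinates).** Here $\chi(a,b)$ has order $|a-1|+|b|$ near $(1,0)$. By [I], $R^*\to1/2$ if and only if
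$$\min_{\Pi\in\mathcal G}\sum_{i=1}^d\big\{\|(M\Pi-I_d)_i\|+|\gamma_i|\big\}\to0.$$
The sum of the row norms takes the place of the Frobenius norm.

## 3. Conclusion

For populations built from i.i.d. coordinates with any density of finite variance, classification fails asymptotically exactly when $\Delta\to0$. The simpler condition $\delta\to0$ is always necessary. It is sufficient exactly for regular densities, and then $\delta$ is the order of $\frac12-R^*$. The constants are independent of $d$, but they come from compactness arguments and are not explicit. For non-regular densities we have found the order of the Hellinger distance, while the exact order of $\frac12-R^*$ is left open.

## Appendix A: Proof of Claim 1

Let $w_n$ be unit vectors of any dimensions, padded with zeros, with entries arranged by decreasing absolute value. Along a subsequence, $w_{nj}\to a_j$ for every $j$. Choose $k_n\to\infty$ so slowly that $\sum_{j\le k_n}(w_{nj}-a_j)^2\to0$. The remaining entries are at most $k_n^{-1/2}$ in absolute value. By Lindeberg's theorem,
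$$w_n^TZ\ \longrightarrow\ \sum_ja_jZ_j+\Big(1-\sum_ja_j^2\Big)^{1/2}G_0\quad\text{in law},\tag{A.1}$$
where $G_0$ is an independent standard normal variable. The limit has mean $0$ and variance $1$. Convergence in law together with convergence of second moments implies uniform integrability of the squares. Every sequence has such a subsequence, so the first assertion follows.

Now suppose that $\|u_n\|=1$ and $\mathrm{TV}(u_n^TZ,v_n^TZ+b_n)\to0$. Then $v_n\ne0$ eventually. It suffices to show that (a) and (b) hold eventually along a subsequence.

Apply (A.1) to $u_n$ and to $w_n=v_n/\|v_n\|$, with limits $U$ and $V$. By the convergence of types theorem, $\|v_n\|\to r>0$, $b_n\to b$, and $U$ has the law of $rV+b$. Comparing means and variances gives $b=0$ and $r=1$. This proves (a).

For (b) we use Pólya's iteration argument [13]. In this case $Z_1$ has the law of the right side of (A.1). Substitute this identity into itself $k$ times. This represents $Z_1$ as a normal variable plus a weighted sum of independent copies of $Z_1$, with weights at most $|a_1|^k$ in absolute value and total variance $1$.

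If $|a_1|<1$, Lindeberg's theorem shows that $f$ is normal, which is excluded. Hence $a_1=\pm1$, and $a_1=-1$ is possible only for even $f$. One entry of the unit vector $w_n$ tends to $a_1$, and $\|v_n\|\to1$. This proves (b). □

## Appendix B: Proof of Claim 2

*Step 1: triangular matrices.* We use a chain inequality of a known type (cf. [11]) and include its proof. Let two densities $u,v$ on $\mathbb R^d$ have conditional densities $u_i,v_i$ for $x_i$ given $x_1,\dots,x_{i-1}$. Let $w$ have conditional densities $w_i=(u_i+v_i)/2$. Then
$$\int u_i\log\frac{u_i}{w_i}\,dx_i\le\frac12\int\frac{(u_i-v_i)^2}{u_i+v_i}\,dx_i\le H(u_i,v_i)^2,$$
and the same holds with $u$ and $v$ exchanged. The Kullback–Leibler divergence dominates $H^2$ and obeys the chain rule. The triangle inequality through $w$ therefore gives
$$H(u,v)^2\le2\sum_i(\mathbf E_u+\mathbf E_v)\,H(u_i,v_i)^2.$$

Let $N$ be strictly lower triangular with $\|N\|\le1/2$. Apply this inequality to $Z$ and $(I_d+N)^{-1}Z$. The latter has density $\prod_if(x_i+N_ix)$, so $H(u_i,v_i)^2\le\omega(|N_ix|)$. Under either law, $N_ix$ has second moment at most $4\|N_i\|^2$. By (3) and (4),
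$$\rho(I_d+N)^2\le C\sum_i\omega(\|N_i\|).\tag{B.1}$$
Reversing the order of the coordinates gives the same bound for strictly upper triangular $N$.

*Step 2: a change of scale.* We show that
$$\chi(1+tr,0)\le C\{\omega(|t|)+r^2\}\qquad\text{if }|tr|\le\tfrac14.\tag{B.2}$$
Let $G_0$ be standard normal and independent of $Z_1$. Apply the shears
$$U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad L(r)=\begin{pmatrix}1&0\\r&1\end{pmatrix}$$
to $(Z_1,G_0)^T$. The first moves its law by squared Hellinger distance $\mathbf E\chi(1,tG_0)\le4\omega(|t|)$. The second moves it by $2\mathbf E(1-e^{-r^2Z_1^2/8})\le r^2/4$. With $a=1+tr$,
$$\mathrm{diag}(a,1/a)=L(-r/a)\,U(t)\,L(r)\,U(-t/a).$$
Use the analogue of (3) for $(Z_1,G_0)^T$ and project onto the first coordinate. This proves (B.2).

*Step 3: factorization.* For a matrix $W$, let $W_-$ be its strictly lower triangular part and let $W_+=W-W_-$. The continuous map $W\mapsto F-W_-W_+$ sends the ball $\|W\|_F\le2\|F\|_F$ into itself. By Brouwer's theorem it has a fixed point $W$, for which
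$$I_d+F=(I_d+W_-)(I_d+W_+),\qquad\|W\|_F\le\tfrac14.$$
The fixed point equation gives $\|W_i\|\le\|F_i\|+\|W_i\|/4$, so $\|W_i\|\le2\|F_i\|$. Since $F_{ii}=0$, it also gives $|W_{ii}|\le2\|F_i\|r_i$, where $r_i$ is the norm of the $i$-th column of $W$.

Write $I_d+W_+=D'(I_d+N)$ with $D'=\mathrm{diag}(1+W_{ii})$. Then $N$ is strictly upper triangular, $\|N\|\le1/3$ and $\|N_i\|\le3\|F_i\|$. Thus (B.1) gives the required bound for both $I_d+W_-$ and $I_d+N$.

Finally, $\sum_ir_i^2\le4\sum_i\|F_i\|^2$. By the product formula, (B.2) and (4),
$$\rho(D')^2\le C\sum_i\{\omega(2\|F_i\|)+r_i^2\}\le C\sum_i\omega(\|F_i\|).$$
Combining the three factors by (3) proves the claim. □

## Appendix C: Proof of Claim 3

Let $\eta\in(0,1/4]$ be a constant depending only on $f$, to be fixed in Step 3. The constants $C$ below do not depend on $\eta$. We may assume $\mathrm{TV}(Z,X)\le\varepsilon(f,\eta)$, since otherwise the claim is immediate.

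*Step 1: reduction to small rows.* Apply Claim 1(a) to $u^TZ$ and $u^TX$ for every unit vector $u$. It shows that $\|\gamma\|\le\eta$ and that all singular values of $M$ lie in $[1-\eta,1+\eta]$.

If $f$ is not normal, Claim 1(b) places each row of $M$ within $\eta$ of a coordinate vector, up to a sign allowed by $\mathcal G$. Two rows cannot use the same coordinate, because some unit vector $u$ would then satisfy $\|M^Tu\|\le\sqrt2\eta<1-\eta$. So, after replacing $M$ by a suitable $M\Pi$, every row of $M-I_d$ has norm at most $\eta$.

If $f$ is normal, replace $M$ by the $M\Pi$ that is symmetric and positive definite. Then $\|M-I_d\|\le\eta$, and the same bound on the rows holds.

In this appendix write $M-I_d=\mathrm{diag}(\mu_i)+F$, where $F$ has zero diagonal. Put
$$s_i^2=\gamma_i^2+\mu_i^2+\|F_i\|^2\le2\eta^2.$$
If $\sum_is_i^2\le1$, let $J=\{1,\dots,d\}$. Otherwise choose $J$ with $\frac12\le\sum_{i\in J}s_i^2\le1$. Set $s^2=\sum_{i\in J}s_i^2$. In both cases
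$$\min\{1,\delta\}/\sqrt2\le s\le1,\qquad\|M^{-1}-I_d\|+\|M^{-1}\gamma\|\le Cs.\tag{C.1}$$
We may assume $s>0$, and it remains to prove $\mathrm{TV}(Z,X)\ge cs$.

*Step 2: the statistic.* On $C_c^\infty(\mathbb R)$, the functionals $h\mapsto\mathbf Eh'(Z_1)$ and $h\mapsto\mathbf EZ_1h'(Z_1)$ are linearly independent. Indeed, a linear relation would make the integrable function $(a+bx)f(x)$ constant, hence zero. Choose $h_1,h_2\in C_c^\infty$ with
$$\mathbf Eh_1'(Z_1)=\mathbf EZ_1h_2'(Z_1)=1,\qquad\mathbf EZ_1h_1'(Z_1)=\mathbf Eh_2'(Z_1)=0.$$

If $f$ is not normal, the functionals $\mathbf Eh'(Z_1)$ and $\mathbf EZ_1h(Z_1)$ are also linearly independent. This is Stein's characterization: a nontrivial relation gives $f'=bxf$ in the sense of distributions, so $f$ would be normal. In this case choose $h_3\in C_c^\infty$ with
$$\mathbf Eh_3'(Z_1)=1,\qquad\mathbf EZ_1h_3(Z_1)=0.$$
If $f$ is normal, take $h_3=h_1$, so that $\mathbf EZ_1h_3(Z_1)=\mathbf Eh_3'(Z_1)=1$.

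Subtract constants so that $\mathbf Eh_k(Z_1)=0$ for $k=1,2,3$. This preserves all the identities above. Define
$$S(x)=\sum_{i\in J}\big\{\gamma_ih_1(x_i)+\mu_ih_2(x_i)+h_3(x_i)\,F_iM^{-1}(x-\gamma)\big\}.$$
The variable $\zeta_i=F_iZ$ is centered and independent of $Z_i$. Put
$$S_0=\sum_{i\in J}\{\gamma_ih_1(Z_i)+\mu_ih_2(Z_i)+\zeta_ih_3(Z_i)\},$$
$$V_1=S(X)-S_0,\qquad V_2=S(Z)-S_0.$$

*Step 3: moments.* We have $X_i=Z_i+\theta_i$ with $\theta_i=\gamma_i+\mu_iZ_i+\zeta_i$. Also $F_iM^{-1}(X-\gamma)=\zeta_i$. Thus $S(X)$ is obtained from $S_0$ by replacing each $h_k(Z_i)$ by $h_k(Z_i+\theta_i)$. The first-order change of the $i$-th term has expectation
$$\mathbf E\big[\theta_i\{\gamma_ih_1'(Z_i)+\mu_ih_2'(Z_i)+\zeta_ih_3'(Z_i)\}\big]=s_i^2.$$
Let $w_i=|\gamma_i|+|\mu_i|(1+|Z_i|)+|\zeta_i|$. The first two derivatives of the $h_k$ are bounded, so
$$|V_1|\le C\sum_{i\in J}w_i^2,\qquad|\mathbf EV_1-s^2|\le C\sum_{i\in J}\mathbf E\big[w_i^2\min\{1,w_i\}\big].$$

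By Claim 1, the variables $w_i^2/s_i^2$ with $s_i>0$ belong to a uniformly integrable family depending only on $f$. So do their convex combinations, and hence so does $V_1/s^2$. Since $s_i\le\sqrt2\eta$, uniform integrability also lets us fix $\eta\le1/16$ so small that $\mathbf EV_1\ge\frac78s^2$.

For any matrix $N$ and vector $n$,
$$\mathrm{Var}\Big(\sum_ih_3(Z_i)(N_iZ-n_i)\Big)\le C(\|N\|_F^2+\|n\|^2).\tag{C.2}$$
This holds because $h_3$ is bounded, and the products $h_3(Z_i)Z_j$ with $i\ne j$ are uncorrelated for different unordered pairs $\{i,j\}$. Since $S_0$ is centered, it follows that $\mathbf ES_0^2\le Cs^2$.

The variable $V_2$ has the form in (C.2), with $N_i=F_i(M^{-1}-I_d)$ and $n_i=F_iM^{-1}\gamma$ for $i\in J$, and $N_i=0$, $n_i=0$ otherwise. By (C.1), $\mathrm{Var}\,V_2\le Cs^4$.

If $f$ is not normal, then $\mathbf EV_2=0$. If $f$ is normal, then $\mathbf EV_2=\sum_{i\in J}N_{ii}$. In that case $M^{-1}-I_d=-M^{-1}(M-I_d)$, the symmetry of $M$, and $\|M^{-1}-I_d\|\le2\eta$ give $\big|N_{ii}+\|F_i\|^2\big|\le2\eta s_i^2$ for $i\in J$. So in both cases $-2s^2\le\mathbf EV_2\le s^2/8$.

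Consequently $V=\{S(X)-S(Z)\}/s^2$ belongs to a uniformly integrable family depending only on $f$, and
$$\mathbf EV\ge\tfrac34,\qquad\mathbf E|S(X)|+\mathbf E|S(Z)|\le Cs.$$

*Step 4: truncation.* The event $\Omega=\{\max(|S(X)|,|S(Z)|)>Ls\}$ has probability at most $C/L$. Choose $L=L(f)$ such that $\mathbf E[|V|1_\Omega]\le1/8$. The difference $\kappa_L(S(X)/s)-\kappa_L(S(Z)/s)$ equals $sV$ outside $\Omega$, and its absolute value never exceeds $s|V|$. Hence
$$2L\,\mathrm{TV}(Z,X)\ge\mathbf E\kappa_L(S(X)/s)-\mathbf E\kappa_L(S(Z)/s)\ge s\big(\tfrac34-\tfrac28\big)=\frac s2.\qquad\square$$

## Appendix D: Proof of Claim 4

If the claim fails, there is a sequence of problems with
$$H(Z,X)\to0,\qquad\|M-I_d\|_F\to0,\qquad\sum_i\omega(t_i(M))\to\infty.$$
All limits below are taken along this sequence. Write $M=D(I_d+F)$ with $D=\mathrm{diag}(M_{ii})$. Then $F$ has zero diagonal and $\|F\|_F\to0$. We may assume $F\ne0$ and $\frac12\le M_{ii}\le2$.

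*Step 1: passage to frequencies.* Let $\hat\psi$ be the unitary Fourier transform of $\psi=\sqrt f$, a device used for translations in [7]. Then $|\hat\psi|^2$ is an even probability density. Let $\xi\in\mathbb R^d$ have independent coordinates with this density. We use no moments of $\xi$.

The Fourier transform of the square root of the density of $Z$ has squared modulus equal to the density of $\xi$. For $X$, the same operation gives the density of $(M^T)^{-1}\xi$. Put $Y=M^T\xi$. Plancherel's theorem and $\big||a|-|b|\big|\le|a-b|$ give
$$\mathrm{TV}(\xi,Y)\le H(\xi,Y)=H\big((M^T)^{-1}\xi,\xi\big)\le H(Z,X)\to0.\tag{D.1}$$
They also give $\chi(1,b)=2\mathbf E(1-\cos b\xi_1)$, so $\omega(t)\le4\mathbf E\min\{1,t^2\xi_1^2\}$.

Set
$$\xi'=D\xi,\qquad v=F^T\xi',\qquad\sigma(y)^2=\sum_i\|F_i\|^2y_i^2,\qquad\sigma'=\sigma(\xi').$$
Then $Y=\xi'+v$ and $\sigma'^2=\sum_it_i(M)^2\xi_i^2$. The sum $\sum_i\min\{1,t_i(M)^2\xi_i^2\}$ has mean tending to infinity and variance at most its mean. Hence $\sigma'\to\infty$ in probability.

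*Step 2: a statistic that is small for independent coordinates.* Let $U$ be $\xi$ or $\xi'$. Let $\varphi\ge0$ be bounded, even, and nondecreasing in $|x|$. Then
$$\mathbf E\,\frac{\sum_{i\ne j}F_{ij}^2U_i^2\varphi(U_j)}{\sigma(U)^2}\le\mathbf E\varphi(2\xi_1).\tag{D.2}$$
To see this, fix $i\ne j$ and all coordinates except $U_j$. The factor $\varphi(U_j)$ is nondecreasing in $|U_j|$, and $U_i^2/\sigma(U)^2$ is nonincreasing. By Chebyshev's association inequality, the expectation of their product is at most the product of their expectations. Summing over $i,j$ and using $|U_j|\le2|\xi_j|$ proves (D.2).

Fix $K$ so large that $m=\mathbf E\min\{1,4\xi_1^2/K^2\}$ satisfies $640m<1/24$. Let $h=\kappa_K$ act on vectors coordinatewise, and put
$$Q(y)=y^TFh(y).$$
Given the absolute values $|U_i|$, the signs of the $U_i$ are independent and uniform. So the conditional second moment of $Q(U)$ is at most $2\sum_{i\ne j}F_{ij}^2U_i^2h(U_j)^2$. By (D.2),
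$$\mathbf E\{Q(U)/\sigma(U)\}^2\le2K^2m.\tag{D.3}$$

*Step 3: the statistic at $Y$.* We have
$$Q(Y)=Q(\xi')+v^T\{h(\xi'+v)-h(\xi')\}+v^TFh(Y).\tag{D.4}$$
Given the $|\xi_i'|$, the mean of $\|v\|^2$ is $\sigma'^2$. Thus $\|v\|/\sigma'$ is bounded in probability.

Next, $\mathbf E\|Fh(\xi)\|^2\le K^2\|F\|_F^2\to0$. By (D.1), $\|Fh(Y)\|\to0$ in probability as well. Also $|\sigma(Y)-\sigma'|\le\|F\|_F\|v\|$. Hence, in probability,
$$v^TFh(Y)/\sigma'\to0,\qquad\sigma(Y)/\sigma'\to1.\tag{D.5}$$

Let $\bar v_j=v_j1\{|\xi_j'|\le K/2\}$. Since $h$ is nondecreasing and equals the identity on $[-K,K]$, the middle term of (D.4) is at least
$$\sum_j|\bar v_j|\min\{|\bar v_j|,K/2\}\ge\|\bar v\|\min\{\|\bar v\|,K/2\}.\tag{D.6}$$

Given the $|\xi_i'|$, the vector $\bar v$ is a sum of fixed vectors with independent uniform signs. The conditional mean of $\|\bar v\|^2$ is
$$\bar\sigma^2=\sum_{i\ne j}F_{ij}^2\xi_i'^2\,1\{|\xi_j'|\le K/2\},$$
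and that of $\|\bar v\|^4$ is at most $3\bar\sigma^4$. By the Paley–Zygmund inequality, $\|\bar v\|^2\ge\bar\sigma^2/2$ with conditional probability at least $1/12$.

Applying (D.2) to $\varphi(x)=1\{|x|>K/2\}$ gives
$$\mathbf E(1-\bar\sigma^2/\sigma'^2)\le\mathbf P(4|\xi_1|>K)\le4m\le\tfrac14.$$
So $\bar\sigma^2\ge\sigma'^2/2$ with probability at least $1/2$, and therefore $\mathbf P(\|\bar v\|\ge\sigma'/2)\ge1/24$. Since $\sigma'\to\infty$ in probability, (D.6) is at least $K\sigma'/4$ with probability at least $1/24-o(1)$.

By (D.3), $\mathbf P(|Q(\xi')|>K\sigma'/16)\le512m$. Combining this with (D.4) and (D.5), we obtain
$$\liminf\mathbf P\{Q(Y)/\sigma(Y)>K/8\}\ge\tfrac1{24}-512m.$$
On the other hand, (D.3) gives $\mathbf P\{Q(\xi)/\sigma(\xi)>K/8\}\le128m$. Hence
$$\liminf\mathrm{TV}(\xi,Y)\ge\tfrac1{24}-640m>0,$$
which contradicts (D.1). □
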